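# A Complete and Decidable Logic of Statistical Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Baltag, Rafiee Rad and Smets, an agent learns an unknown distribution by multiplying a plausibility map with the likelihood of her sample, and believing what holds at all sufficiently plausible distributions. They sketch a dynamic doxastic logic for this model and leave its axiomatization and decidability open. We settle both. The main step is a representation theorem: finitely many beliefs, held after different samples, come from one plausibility map exactly when they satisfy a cancellation condition. The condition resembles Scott's condition for qualitative probability, with maxima in place of sums. It gives complete axiomatizations for smooth, continuous and finite models. These three logics differ already for a coin, and the first two lack the finite model property. All three are decidable, and their satisfiability problems are complete for the existential theory of the reals. By contrast, once an operator for almost sure convergence is added, the smooth and continuous logics are no longer recursively axiomatizable.

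## 1 Introduction

The aim of this paper is to determine the laws obeyed by an agent who *learns a probability distribution by maximizing plausibility*. Think of a coin of unknown bias. In the model of Baltag, Rafiee Rad and Smets [5, 6], the agent has a set of possible biases and a plausibility map on them. A toss multiplies each plausibility by the probability of the observed outcome. Higher-order information, such as "the coin favours Tails", deletes biases. Those authors prove that her beliefs almost surely converge to the truth, and they introduce a logic for describing her.

They also point out that sampling violates the AGM postulates for belief revision, and that learning depends on this violation. *Which postulates does it satisfy instead?* The validities listed in [5] do not answer this question, since none of them relates the effect of an observation to its probability. For instance, nothing in the list says that Heads speaks in favour of a bias towards Heads.

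The idea of our answer is as follows. Suppose that, for $i=1,\dots,n$, the agent finds hypothesis $\alpha_i$ at least as plausible as $\beta_i$ after sample $e_i$. Suppose we can find weights $c_i>0$ such that, whenever a distribution $\mu$ satisfies some $\alpha_i$, it also satisfies some $\beta_j$ with
$$c_i\,\mu(e_i)<c_j\,\mu(e_j).$$
If she has finitely many worlds, all of positive plausibility, and some $\alpha_i$ is possible, this cannot happen. Indeed, take $i$ and a world $\mu\in\alpha_i$ maximizing $c_i\,pla(\mu)\mu(e_i)$. The same world does better as a member of some $\beta_j$. So some world of $\alpha_j$ does better too, a contradiction.

We show that, suitably refined, *this is the only obstruction*. Two difficulties arise. In infinite models the maxima need not be attained. Moreover, several hypotheses may approach their suprema at the same distribution, where continuity or differentiability ties them together. The language can detect both effects. We prove that the second only ever needs to be considered at finitely many distributions.

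The resulting representation theorem (Theorem 1) gives a complete proof system (Theorem 2). We also determine the complexity of the logic (Theorem 3), and show that completeness cannot be extended to statements of convergence in belief (Theorem 4).

Section 2 fixes the semantics and lists the known facts we use. Section 3 contains the representation theorem, and Section 4 the results on the logic. Section 5 discusses related work. The longer proofs are in the Appendix.

## 2 Preliminaries and Notation

Let $O$ be a finite set of outcomes and $M_O\subseteq\mathbb R^O$ the simplex of distributions on $O$. A *sample* is a word $e=o_1\dots o_m$ over $O$. Its likelihood under $\mu$ is $\mu(e)=\prod_j\mu(o_j)$. The empty sample is $\varepsilon$.

A *model* is a pair $\mathcal M=(M,pla)$, where $\emptyset\ne M\subseteq M_O$ is the set of *worlds* and $pla:M_O\to[0,\infty)$ is continuous. We consider three classes:

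- the *continuous* class of all models;
- the *smooth* class, in which $pla$ is continuously differentiable;
- the *finite* class, in which $M$ is finite.

The smooth class is the one defined in [5]. The continuous class also accommodates Shannon entropy, which is not differentiable at the boundary of $M_O$.

**Language.** The formulas of [5] are
$$\phi::=\top\ \Big|\ \sum_{o}a_o w(o)\ge c\ \Big|\ \neg\phi\ \Big|\ \phi\wedge\phi\ \Big|\ K\phi\ \Big|\ B(\phi\,|\,o)\ \Big|\ B(\phi\,|\,\phi)\ \Big|\ [o]\phi\ \Big|\ [\phi]\phi,$$
with $a_o,c\in\mathbb Q$. Write $\|\phi\|$ for the set of worlds satisfying $\phi$, and put $pla_e(\mu)=pla(\mu)\mu(e)$. At a world $\mu$, the term $w(o)$ denotes $\mu(o)$, and:

- $K\phi$ holds iff $\|\phi\|=M$;
- $B(\phi\,|\,\theta)$ holds iff $\|\theta\|$ is empty, or there is $\nu\in\|\theta\|$ such that every $\nu'\in\|\theta\|$ with $pla(\nu')\ge pla(\nu)$ lies in $\|\phi\|$;
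- $B(\phi\,|\,o)$ holds iff there is $\nu\in M$ such that every $\nu'\in M$ with $pla_o(\nu')\ge pla_o(\nu)$ lies in $\|\phi\|$;
- $[o]\phi$ holds iff $\phi$ holds at $\mu$ in $(M,pla_o)$;
- $[\theta]\phi$ holds iff $\mu\notin\|\theta\|$ or $\phi$ holds at $\mu$ in $(\|\theta\|,pla)$.

The convention for empty $\|\theta\|$ makes $B(\phi\,|\,\phi)$ valid, as asserted in [5]. The opposite convention is interdefinable with it. Each class is closed under both updates. We write $\hat K$ for $\neg K\neg$ and $[e]$ for $[o_1]\cdots[o_m]$.

**Comparisons.** An *objective* formula is a Boolean combination of inequalities. We use $\alpha,\beta,\gamma$ for these and identify them with subsets of $M_O$. Define
$$\alpha\succeq_e\beta\ :=\ [e]\big(K\neg\beta\vee\neg B(\neg\alpha\,|\,\alpha\vee\beta)\big),\qquad \alpha\succ_e\beta\ :=\ \neg(\beta\succeq_e\alpha).$$
So $\alpha\succeq_e\beta$ says that for every $\beta$-world there is an $\alpha$-world at least as plausible given $e$.

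A *value* is one of the symbols $0$, $0^+$, or $r^-,r^0,r^+$ with $r>0$ real. Values are ordered first by their real part $|v|$ and then by their *sign*, with $-<0<+$. We identify $r^0$ with $r$. Positive scalars act on the real part. The maximum of no values is $0$.

For $X\subseteq M_O$, let $r$ be the supremum of $pla_e$ on $M\cap X$. The *height* $h_e(X)$ is $r$ if this supremum is attained and $r^-$ if it is not. It is $0$ if $M\cap X=\emptyset$. The height of a finite union is the maximum of the heights. If $\alpha$ and $\beta$ both meet $M$, then
$$\alpha\succeq_e\beta\text{ holds}\iff h_e(\alpha)\ge h_e(\beta).\tag{1}$$

We use four known facts.

**(F1)** The first-order theory of the ordered field $\mathbb R$ is decidable, and the real algebraic numbers form an elementary subfield [24].

**(F2)** Every infinite sequence of sets of size at most $n$ has an infinite subsequence whose pairwise intersections are all equal (the sunflower lemma [10]).

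**(F3)** Let $\exists\mathbb R$ be the class of problems polynomially reducible to the existential theory of the reals. It lies in PSPACE [8]. It consists of the problems with real and discrete witnesses verifiable in polynomial time using exact real arithmetic [11]. It is $\exists\mathbb R$-complete to decide whether a system of equations $x=1$, $x+y=z$, $xy=1$ has a solution in $[\frac12,2]$ [1].

**(F4)** The finite sets of Wang tiles that tile some rectangle with all boundary edges white form a recursively enumerable, undecidable set. This is the standard encoding of halting computations; see [9].

## 3 Reports and Their Refutations

Fix one of the three classes. A *cell* is a satisfiable conjunction of inequalities and negated inequalities that decides $w(o)>0$ for each $o$. A cell $C$ is convex, so it is a singleton or infinite. Its closure $\overline C$ is the polytope obtained by weakening its strict inequalities. The likelihood of a sample is either zero throughout $C$ or positive throughout $C$.

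**Definition 1 (Reports).** A *report* $\Sigma$ consists of:

- a nonempty finite set $\mathcal C$ of pairwise disjoint cells;
- triples $(\alpha_i,\beta_i,e_i)$ for $1\le i\le n$, where $e_i$ is a sample and $\alpha_i,\beta_i$ are nonempty unions of cells of $\mathcal C$;
- a set $S\subseteq\{1,\dots,n\}$ of *strict* indices.

Put $\mathrm{Inh}_{\mathcal C}:=K\bigvee\mathcal C\wedge\bigwedge_{C\in\mathcal C}\hat KC$. The formula expressing the report is
$$\chi_\Sigma:=\mathrm{Inh}_{\mathcal C}\wedge\bigwedge_{i\notin S}(\alpha_i\succeq_{e_i}\beta_i)\wedge\bigwedge_{i\in S}(\alpha_i\succ_{e_i}\beta_i).$$

**Example 1.** Let $O=\{H,T\}$ and identify a distribution with its probability of Heads. Take the cells $C=(0,\frac13)$, $E=\{1\}$, and $D$ equal to either $(\frac12,\frac23)$ or $(\frac13,\frac12)$. Consider the three comparisons
$$D\succeq_\varepsilon C,\qquad C\succeq_{HT}D,\qquad D\succ_\varepsilon E.$$
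Every bias in $D$ makes $HT$ more likely than any bias in $C$ does, so the report looks incoherent. Whether it is will depend on $D$ and on the class of models.

We next describe what a model can look like near a single distribution.

**Definition 2 (Germs).** A *germ* $\xi$ for $\Sigma$ has a *location* $z\in M_O$, a vector $g\in\mathbb R^O$, and a set of *members*, each belonging to a cell of $\mathcal C$. Members are of two kinds.

- The *world* $z$ may be a member if $z$ lies in a cell of $\mathcal C$. It must be a member if $\{z\}\in\mathcal C$.
- There are at most $n$ *approaches* $(C,y)$, where $C\in\mathcal C$, $z,y\in\overline C$ and $y\ne z$. Such an approach belongs to $C$. In the finite class there are no approaches.

An approach stands for worlds of $C$ tending to $z$ from the direction of $y$. The vector $g$ stands for the gradient of $\log pla$ at $z$. In the smooth class, an approach *ascends* for a sample $e=o_1\dots o_m$ with $z(e)>0$ if
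$$g\cdot(y-z)+\sum_{j=1}^m\frac{y(o_j)-z(o_j)}{z(o_j)}>0.\tag{2}$$
In the other classes nothing ascends and $g$ plays no role. A member belonging to $C$ has the following lower and upper values for $e$.

| Member | Lower | Upper |
|---|---|---|
| the world $z$ | $z(e)$ | $z(e)$ |
| approach, $z(e)>0$, not ascending | $z(e)^-$ | $z(e)^-$ |
| approach, $z(e)>0$, ascending | $z(e)^-$ | $z(e)^+$ |
| approach, $z(e)=0$, likelihood positive on $C$ | $0$ | $0^+$ |
| approach, likelihood zero on $C$ | $0$ | $0$ |

Let $L_i(\xi)$ be the largest lower value for $e_i$ of a member in $\alpha_i$. Let $R_i(\xi)$ be the largest upper value for $e_i$ of a member in $\beta_i$, with one adjustment. If $i\in S$ and this value is $r^-$ or $r^0$ with $r>0$, we raise it to $r^0$ or $r^+$ respectively.

The tuple of all $L_i(\xi),R_i(\xi)$ is the *profile* of $\xi$. Only finitely many profiles occur at a given location.

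**Definition 3 (Solutions).** A *solution* is a finite family of pairs $(\xi,p)$, with $\xi$ a germ and $p>0$, such that the values $V_i:=\max_{(\xi,p)}pL_i(\xi)$ satisfy
$$pR_i(\xi)\le V_i\ \text{ for all pairs and all }i,\qquad V_i\ne0\ \text{ for }i\in S.$$
It is *separated on* $Z$ if no two pairs share a location in $Z$. It is *separated* if it is separated on $M_O$.

A solution can be pruned to at most $n$ pairs, by keeping one that attains each nonzero $V_i$. Among pairs with the same profile, only one with the largest $p$ is needed.

**Proposition 1.** *$\chi_\Sigma$ is satisfiable in the given class iff $\Sigma$ has a separated solution. The model can be chosen with $pla$ polynomial in the smooth and finite classes, and Lipschitz in the continuous class.*

**Proof.** See Appendix. ∎

We now refine the weights of the Introduction.

**Definition 4 (Weightings).** A *weighting* consists of a set $J\subseteq\{1,\dots,n\}$ that meets $S$ and, for each $i\in J$, a *level* $l_i\in\mathbb N$, a real *weight* $c_i>0$, and *ranks* $k_i^-\le k_i^0\le k_i^+$ in $\mathbb N$. It assigns scores to values by
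$$s_i(0)=-\infty,\qquad s_i(r^\tau)=(l_i,\ c_ir,\ k_i^\tau)\quad\text{for }r^\tau\neq0.$$
Triples are ordered lexicographically. The weighting *defeats* a germ $\xi$, or its profile, if either $L_i(\xi)=0$ for all $i\in J$, or
$$\max_{i\in J}s_i(L_i(\xi))<\max_{i\in J}s_i(R_i(\xi)).$$

Levels allow one weight to be infinitely larger than another, and ranks break ties.

**Lemma 1.** *For any set $\Xi$ of germs, exactly one of the following holds: there is a solution with all its germs in $\Xi$, or some weighting defeats every germ in $\Xi$.*

**Proof.** See Appendix. ∎

Lemma 1 ignores separation, which is what makes a single continuous or smooth plausibility map possible. The next lemma reduces separation to finitely many locations.

**Lemma 2.** *If for every finite $Z\subseteq M_O$ there is a solution separated on $Z$, then there is a separated solution.*

**Proof.** See Appendix. ∎

**Definition 5 (Refutations).** A *refutation* of $\Sigma$ is a finite set $Z\subseteq M_O$ together with finitely many weightings. For each choice of one profile occurring at each point of $Z$, one of the weightings must defeat both the chosen profiles and all germs located outside $Z$.

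The condition outside $Z$ is simple to test. We may enlarge $Z$ to contain the singleton cells. It then suffices to test germs with one member and no ascent, because further members and ascent only raise the values $R_i$. So the test involves one distribution and one cell at a time, and it mentions no plausibilities.

**Theorem 1 (Representation).** *In each of the three classes, $\chi_\Sigma$ is satisfiable iff $\Sigma$ has no refutation. If a refutation exists, there is one whose points and weights are real algebraic, and such refutations can be checked effectively.*

**Proof.** Suppose $\chi_\Sigma$ is satisfiable, and take a separated solution by Proposition 1. Given any finite $Z$, choose at each of its points the profile used by the solution, or any profile if the point is unused. By Lemma 1, no weighting works for this choice. So there is no refutation.

Suppose there is no refutation, and let $Z$ be finite. For some choice of profiles at $Z$, no weighting works. By Lemma 1 there is a solution whose germs located in $Z$ have the chosen profiles. Keeping one pair with the largest $p$ at each such location makes it separated on $Z$. Lemma 2 and Proposition 1 now give a model.

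Once the size of $Z$ and the discrete data are fixed, being a refutation is a first-order condition over $\mathbb R$ on the points and weights. The last claim therefore follows from (F1). ∎

**Example 1 (continued).** Give the three comparisons levels $1,1,0$ and weights $1,\frac92,1$. Consider the scores at level $1$. A member in $C$ located at $z$ scores $\frac92z(1-z)$ on the left and $1$ on the right. For a member in $D$ the two are exchanged. Members in $E$ score nothing on the left. So, whatever the ranks, every germ located outside $\{\frac13,\frac23\}$ is defeated.

Let $D=(\frac12,\frac23)$. In the finite class, germs at $\frac13$ and $\frac23$ have no members, so we have a refutation with $Z=\emptyset$. In the smooth class, take an approach to $\frac13$ from $C$ and an approach to $\frac23$ from $D$, choosing the two vectors $g$ so that neither ascends. With $p=1$ for both, this is a separated solution.

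Let $D=(\frac13,\frac12)$. In the continuous class, a single germ at $\frac13$ with approaches from both sides is a separated solution. In the smooth class there is a refutation with $Z=\{\frac13\}$. A germ there with members in $C$ only is defeated by taking $k_1^->k_2^-$, and one with members in $D$ only by the reverse. Suppose both kinds occur, and put $\sigma=g(H)-g(T)$. Approaches from $C$ ascend for $\varepsilon$ if $\sigma<0$. Approaches from $D$ ascend for $HT$ if $\sigma>-\frac32$. One of these holds, so the germ is defeated by making the ranks $k_i^+$ the largest.

**Corollary 1.** *Already for a coin, the continuous, smooth and finite classes have strictly increasing sets of validities. In particular, the logic of [5] lacks the finite model property.*

**Proof.** On a finite $M$, every plausibility map agrees with the square of a polynomial. This gives the inclusions, and Example 1 shows that they are strict. ∎

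## 4 The Logic of Statistical Learning

For each class, the proof system $\mathsf{SL}$ has three rules: modus ponens, necessitation for $K$, and replacement of provable equivalents. Its axioms are as follows, with $\alpha,\beta,\gamma$ objective.

**(A1)** Propositional tautologies, the S5 axioms for $K$, and the objective formulas true throughout $M_O$. (The last group is linear arithmetic; cf. [12].)

**(A2)** $G\to KG$ and $\neg G\to K\neg G$, where $G$ is $\alpha\succeq_e\beta$.

**(A3)** $K(\phi\leftrightarrow\psi)\to(X(\phi)\leftrightarrow X(\psi))$, where $X(\cdot)$ is $B(\cdot\,|\,o)$, $B(\cdot\,|\,\theta)$, $B(\theta\,|\,\cdot)$ or $[\cdot]\theta$. For objective $\phi,\psi$ it may also be $\cdot\succeq_e\alpha$ or $\alpha\succeq_e\cdot$.

**(A4)** $B(\alpha\,|\,\beta)\leftrightarrow\big(K\neg\beta\vee((\beta\wedge\alpha)\succ_\varepsilon(\beta\wedge\neg\alpha))\big)$ and $B(\alpha\,|\,o)\leftrightarrow[o]B(\alpha\,|\,\top)$.

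**(A5)** $K\neg\beta\to(\alpha\succeq_e\beta)$ and $\big(K\neg\alpha\wedge(\alpha\succeq_e\beta)\big)\to K\neg\beta$.

**(A6)** Both $[o]$ and $[\gamma]$ distribute over $\wedge$, and
$$\begin{array}{ll}
[o]\alpha\leftrightarrow\alpha, & [\gamma]\alpha\leftrightarrow(\gamma\to\alpha),\\
{[o]}\neg\phi\leftrightarrow\neg[o]\phi, & [\gamma]\neg\phi\leftrightarrow(\gamma\to\neg[\gamma]\phi),\\
{[o]}K\alpha\leftrightarrow K\alpha, & [\gamma]K\alpha\leftrightarrow(\gamma\to K(\gamma\to\alpha)),
\end{array}$$
$$[\gamma](\alpha\succeq_e\beta)\leftrightarrow\big(\gamma\to((\gamma\wedge\alpha)\succeq_e(\gamma\wedge\beta))\big).$$

**(Cancellation)** $\neg\chi_\Sigma$, for every report $\Sigma$ with a refutation in the given class.

Only Cancellation depends on the class, and only Cancellation relates observations to their probabilities.

**Theorem 2 (Completeness).** *For each finite $O$ and each of the three classes, a formula is valid iff it is provable in the corresponding system $\mathsf{SL}$.*

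**Proof.** Axioms (A1)–(A6) follow directly from the semantics. Cancellation is valid by Theorem 1. Replacement preserves validity because the class is closed under updates.

Call the formulas $K\alpha$ and $\alpha\succeq_e\beta$ *basic*. Call a Boolean combination of objective and basic formulas *normal*. We first show, by induction, that every formula is provably equivalent to a normal one.

By replacement, it suffices to treat one operator applied to normal arguments. Let $\phi$ be such an argument. Let $\theta$ be a conjunction that decides each basic constituent of $\phi$, and let $\phi_\theta$ be the objective formula obtained by substituting these truth values. By S5 and (A2),
$$\vdash\theta\to K(\phi\leftrightarrow\phi_\theta).$$
Splitting into cases on $\theta$, and using S5 and (A3), we may assume that the arguments of $K$ and $B$, and the announced formulas, are objective. Now $K\alpha$ is basic. By (A6), $[o]$ and $[\gamma]$ take normal formulas to normal ones; note that $[o](\alpha\succeq_e\beta)$ is $\alpha\succeq_{oe}\beta$. Finally, (A4) deals with both belief operators.

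Now let $\phi$ be consistent. It is provably implied by a consistent conjunction $\psi$ of an objective formula $\alpha_0$, basic formulas and negated basic formulas. The inequalities in $\psi$, together with the conditions $w(o)>0$, partition $M_O$ into cells. By (A1), $\psi\wedge\mathrm{Inh}_{\mathcal C}$ is consistent for some nonempty set $\mathcal C$ of these cells.

Under $\mathrm{Inh}_{\mathcal C}$, each objective formula in $\psi$ is known to be equivalent to the union of the cells of $\mathcal C$ that it contains. So each $K\alpha$ in $\psi$ is decided, and by (A5) so is each comparison with an empty side. By (A3), the other comparisons become comparisons between nonempty unions of cells of $\mathcal C$. A negated comparison is a strict comparison in the opposite direction. Hence
$$\vdash(\psi\wedge\mathrm{Inh}_{\mathcal C})\leftrightarrow(\alpha_0\wedge\chi_\Sigma)\tag{3}$$
for a report $\Sigma$. Since $\vdash K\bigvee\mathcal C\to\bigvee\mathcal C$, consistency implies that some cell of $\mathcal C$ lies in $\alpha_0$.

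By Cancellation, $\Sigma$ has no refutation. By Theorem 1, $\chi_\Sigma$ has a model. Any of its worlds in $\alpha_0$ satisfies $\phi$. ∎

**Corollary 2.** *The logic of continuously differentiable plausibility maps is also the logic of polynomial ones. The logic of continuous maps is also the logic of Lipschitz ones.*

**Proof.** A satisfiable formula is consistent, and the model just constructed for it comes from Proposition 1. ∎

**Theorem 3 (Decidability and complexity).** *In each of the three classes, satisfiability is $\exists\mathbb R$-complete, with $O$ part of the input. In particular, validity is decidable in polynomial space.*

*The same holds if $pla$ must be positive on $M$, observations delete the worlds that give them probability zero, and belief may be conditioned on any sample.*

**Proof.** See Appendix. ∎

The second part covers the conventions of the journal version [6].

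The convergence theorem of [5] concerns infinite streams of observations, about which the language is silent. It is natural to add an operator for it. Let $\mathrm{Lim}\,\phi$ hold at $\mu$ iff, for almost every stream $\omega$ drawn independently from $\mu$, the formula $[\omega_1\dots\omega_m]\phi$ holds at $\mu$ for all large $m$. The convergence theorem then says that $\mathrm{Lim}\,B(\alpha\,|\,\top)$ holds at every world of positive plausibility in the interior of $\alpha$.

**Theorem 4.** *For four outcomes, the validities of the language with $\mathrm{Lim}$ are not recursively enumerable, over either the smooth or the continuous class.*

**Proof.** See Appendix. ∎

## 5 Conclusion and Comparison with Other Work

We have shown that one cancellation principle, together with routine laws for knowledge and updates, accounts for everything the language of [5] can say about learning from finite samples. The logic is decidable, although it can detect whether the plausibility map is differentiable. Its extension to long-run behaviour has no recursive axiomatization.

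The semantics and the language are due to Baltag, Rafiee Rad and Smets [5, 6], and (A6) adapts their reduction laws. The logic of a single plausibility order goes back to Lewis [20]; see Board [7] for conditional belief. Our problem was to find the constraints linking the orders produced by different samples.

The model for Theorem 1 is the cancellation theorem for qualitative probability [19, 22], which Segerberg [23] turned into a complete logic. As there, we obtain an infinite axiom scheme. Gilboa and Schmeidler [14] axiomatize rankings of abstract theories by log-likelihood plus a prior term. They start from rankings for all databases and derive the likelihoods. Here only finitely many comparisons are given, the likelihoods are fixed by the worlds, and the hypotheses are composite.

Satisfiability for linear probability inequalities is NP-complete [12]. Ibeling, Icard, Mierzewski and Mossé [17] show that languages with multiplicative notions are typically $\exists\mathbb R$-complete. Theorem 3 places the present logic on the multiplicative side, although all its inequalities are linear.

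Our tools come from tropical convexity. For finitely many germs with real values, Lemma 1 is a form of the known duality for tropical inequalities and mean payoff games [2, 4, 16]. Strict inequalities are treated in [3], and related lexicographic structure appears in tropical hemispaces [18]. The rescaling step of Lemma 2 is in the spirit of the tropical colourful Carathéodory theorem [13]. What we add is the treatment of unattained suprema and derivatives, and the sunflower argument that confines their interaction to a finite set. Theorem 4 uses the familiar tiling method [15], applied to iterated updates by Miller and Moss [21].

Three questions remain. Our lower bound lets $O$ grow, so the exact complexity for a single coin is open. We have not treated the logic of one fixed plausibility map, such as entropy. Finally, Theorem 4 uses nested convergence operators, and the unnested fragment may be better behaved.

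## Appendix

### Proof of Proposition 1

*From a model to a solution.* Let $(M,pla)$ satisfy $\chi_\Sigma$. For each $i$ with $h_{e_i}(\alpha_i)\ne0$, choose a cell $C\subseteq\alpha_i$ of $\mathcal C$ with that height.

If the height is attained, choose a world $z_i\in M\cap C$ attaining it. Otherwise choose a maximizing sequence $\mu_t\in M\cap C$ converging to a point $z_i$. No $\mu_t$ equals $z_i$, since $pla_{e_i}(z_i)$ is the supremum. Passing to a subsequence, the unit vectors in the directions $\mu_t-z_i$ converge to some $u$. As $\overline C$ is a polytope, $y=z_i+su$ lies in $\overline C$ for small $s>0$. This gives an approach $(C,y)$ at $z_i$.

At each distinct point $z$ among the $z_i$, form one germ. Its members are the approaches chosen at $z$, and the world $z$ if $z\in M$. Pair it with $p=pla(z)>0$. In the smooth class, let $g$ be the gradient of $\log pla$ at $z$.

For a member belonging to $C$ and any sample $e$, we claim that $p$ times the upper value is at most $h_e(C)$. This is clear for a world, and when the upper value is $0$. For an approach, the sequence that produced it satisfies $pla_e(\mu_t)\to p\,z(e)$. There are three cases.

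- If the upper value is $z(e)^-$, this convergence proves the claim.
- If the approach ascends, the left side of (2) is the derivative of $\log pla_e$ at $z$ in the direction $y-z$. So $pla_e(\mu_t)>p\,z(e)$ eventually.
- If the upper value is $0^+$, then $pla_e(\mu_t)>0$ eventually.

Lower values are at most upper values. So the claim and the choice of the $z_i$ give $V_i=h_{e_i}(\alpha_i)$. By (1), $h_{e_i}(\beta_i)\le V_i$, strictly when $i\in S$. In particular $V_i\ne0$ for $i\in S$. The adjustment for strict indices only replaces a value by its immediate successor, so $pR_i(\xi)\le V_i$. We have a separated solution.

*From a solution to a model.* Take a separated solution. In each cell of $\mathcal C$ to which no member belongs, choose a point that is not a location. This is possible for infinite cells. It is also possible for a singleton $\{z\}$, since a germ at $z$ would have $z$ as a member. Let $Y$ be the set of chosen points.

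For each approach $(C,y)$ at $z$, fix $x\in C$ and consider the curve
$$\mu_t=z+t(y-z)+t^3(x-z),\qquad 0<t<t_0.$$
For small $t_0$, each $\mu_t$ is a convex combination of $z,y\in\overline C$ and $x\in C$ with a positive coefficient on $x$. So it lies in $C$. Let $M$ consist of $Y$, the member worlds and these curves. Then $\mathrm{Inh}_{\mathcal C}$ holds.

In the smooth and finite classes, use Hermite interpolation to choose a polynomial $q$ that vanishes on $Y$ and agrees to second order, at each location $z$, with
$$\sqrt p\,\exp\big(\tfrac12 g\cdot(\mu-z)-\tfrac12\|\mu-z\|^2\big).$$
Put $pla=q^2$. Along a curve with $z(e)>0$,
$$\log pla_e(\mu_t)=\log(p\,z(e))+d_1t-d_2t^2+O(t^3),$$
where $d_1$ is the left side of (2) and $d_2\ge\|y-z\|^2>0$.

In the continuous class, put $pla(\mu)=\max_{(\xi,p)}p\max(0,1-\Lambda\|\mu-z\|)$, where $z$ is the location of $\xi$. Choose $\Lambda$ large enough that the supports of these terms are disjoint and miss $Y$, and that $pla_{e_i}(\mu_t)$ has negative derivative at $t=0$ whenever $z(e_i)>0$.

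In all cases $pla=0$ on $Y$ and $pla(z)=p$ at each location. For small $t_0$, the following hold for every $i$.

- The height of each curve is at least $p$ times its lower value, by continuity. Hence $h_{e_i}(\alpha_i)\ge V_i$.
- The height of a member world, or of a curve with upper value $0$ or $r^-$, is exactly $p$ times its upper value.
- If a curve in $\beta_i$ has upper value $r^+$, with $r\geq 0$, then $pr<|V_i|$, because $V_i$ never has sign $+$. So the height of this curve is below $V_i$.

Thus $h_{e_i}(\beta_i)\le V_i$. For $i\in S$ the inequality is strict, by the adjustment in $R_i$ and because $V_i\ne0$. By (1), $\chi_\Sigma$ holds. ∎

### Proof of Lemma 1

*The alternatives exclude each other.* Each $s_i$ is monotone, and comparisons of scores are unchanged when both values are multiplied by the same $p>0$. Suppose there are both a solution and a weighting that defeats its germs. Choose $i\in J$ maximizing $s_i(V_i)$. As $J$ meets $S$, we have $V_i\ne0$. Take a pair with $pL_i(\xi)=V_i$. Since $\xi$ is defeated, some $j\in J$ satisfies
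$$s_j(V_j)\ge s_j(pR_j(\xi))>s_i(V_i),$$
a contradiction.

Now suppose there is no solution with germs in $\Xi$. We construct a weighting.

*Step 1: real inequalities.* Fix a finite $F\subseteq\Xi$ and $0<\eta<1$. A *row* is a pair $\rho=(i,\tau)$ with $\tau\in\{-,0,+\}$. Define
$$a_{i,\tau}(\xi)=\begin{cases}|L_i(\xi)|&\text{if $\tau$ is at most the sign of }L_i(\xi),\\ \eta\,|L_i(\xi)|&\text{otherwise,}\end{cases}$$
$$b_{i,\tau}(\xi)=\begin{cases}r&\text{if }R_i(\xi)=r^\tau\text{ with }r>0,\\ 1-\eta&\text{if }R_i(\xi)=0^+\text{ and }\tau=+,\\ 0&\text{otherwise.}\end{cases}$$
Let $p:F\to[0,\infty)$ satisfy
$$\max_\xi p(\xi)b_\rho(\xi)\le\max_\xi p(\xi)a_\rho(\xi)\quad\text{for all rows }\rho.\tag{4}$$
Discard the germs with $p(\xi)=0$ and define $V_i$ as in Definition 3. We check that $p(\xi)R_i(\xi)\le V_i$.

If the left side is $r^\tau$ with $r>0$, row $(i,\tau)$ gives $\xi'$ with $p(\xi')a_{i,\tau}(\xi')\ge r$. Then $p(\xi')L_i(\xi')$ either has real part at least $r$ and sign at least $\tau$, or has real part greater than $r$. If the left side is $0^+$, row $(i,+)$ gives $|V_i|>0$.

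Since there is no solution, (4) therefore forces $V_i=0$ for some $i\in S$.

*Step 2: weights for $F$.* For a nonnegative vector $v$ indexed by rows, put
$$p_v(\xi)=\min\big(\{1\}\cup\{v_\rho/b_\rho(\xi):b_\rho(\xi)>0\}\big),\qquad \Phi_\rho(v)=\max_{\xi\in F}p_v(\xi)a_\rho(\xi).$$
The map $\Phi$ is continuous and bounded. By Brouwer's theorem, for each $\delta>0$ there is $v^\delta$ with $v^\delta_\rho=\delta+\Phi_\rho(v^\delta)$ for all $\rho$. Along some sequence $\delta\to0$, these vectors converge to a vector $v=\Phi(v)$.

The function $p_v$ satisfies (4). So, for this function, the set $J=\{i:V_i=0\}$ meets $S$. Also $v_{i,\tau}=0$ iff $i\in J$. Call such rows *$J$-rows*.

Let $\rho$ be a $J$-row and let $\xi\in F$ have $a_\rho(\xi)>0$. Then
$$p_{v^\delta}(\xi)<v^\delta_\rho/a_\rho(\xi)\longrightarrow0.$$
So, far enough along the sequence, the minimum defining $p_{v^\delta}(\xi)$ is attained at a $J$-row. Fix one $\delta$ that works for all such $\rho,\xi$, and put $x_\rho=1/v^\delta_\rho$. We obtain:

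**(a)** For each $\xi\in F$ and each $J$-row $\rho$ with $a_\rho(\xi)>0$, there is a $J$-row $\rho'$ with $x_{\rho'}b_{\rho'}(\xi)>x_\rho a_\rho(\xi)$.

**(b)** $0<x_{i,-}\le x_{i,0}\le x_{i,+}\le x_{i,-}/\eta$ for $i\in J$.

Here (b) follows from $a_{i,-}\ge a_{i,0}\ge a_{i,+}=\eta a_{i,-}$.

*Step 3: passing to $\Xi$.* The pairs $(F,\eta)$ form a directed set, with $F$ increasing and $\eta$ increasing to $1$. Take an ultrapower of $\mathbb R$ by an ultrafilter containing all final segments of this set. In this ordered field we obtain $\eta$ with $1-\eta$ positive and infinitesimal, a set $J$ meeting $S$, and elements $x_\rho$ that satisfy (b), and satisfy (a) for every $\xi\in\Xi$.

Group the $x_\rho$ of the $J$-rows into classes, putting two in the same class when their ratio is neither infinite nor infinitesimal. Number the classes in increasing order, and choose a representative $u_l$ of class $l$. By (b), the three elements $x_{i,\tau}$ lie in one class $l_i$, and the ratios $x_{i,\tau}/u_{l_i}$ have a common standard part $c_i>0$. Choose natural numbers $k_i^\tau$ ordered exactly as the elements $x_{i,\tau}/(c_iu_{l_i})$ are. By (b), this defines a weighting.

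Let $\xi\in\Xi$ and $i\in J$, with $L_i(\xi)=r^\tau\ne0$. By (a) there is a $J$-row $(j,\tau')$ with
$$x_{j,\tau'}\,b_{j,\tau'}(\xi)>x_{i,\tau}\,r.$$
So $R_j(\xi)\ne0$ and $l_j\ge l_i$. Suppose $l_j=l_i$. Then $b_{j,\tau'}(\xi)$ is not infinitesimal, so $R_j(\xi)=t^{\tau'}$ for a real $t>0$. Dividing by $u_{l_i}$ and taking standard parts gives $c_jt\ge c_ir$. If equality holds, dividing the displayed inequality by $c_iru_{l_i}$ gives $k_j^{\tau'}>k_i^\tau$.

In every case $s_j(R_j(\xi))>s_i(L_i(\xi))$. So $\xi$ is defeated. ∎

### Proof of Lemma 2

Choose an infinite sequence of solutions, each with at most $n$ pairs, and each separated on the set of all locations used by its predecessors. By (F2), pass to an infinite subsequence whose sets of locations all have the same pairwise intersection $Y$. Discard its first term. Every remaining solution is separated on $Y$.

There are finitely many profiles at each point of $Y$. So we may further assume that all the solutions have:

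- the same profile at each point of $Y$;
- the same set $I=\{i:V_i\ne0\}$;
- the same sign of $V_i$ for each $i\in I$.

If $I$ is empty, the empty family is a separated solution. Otherwise take $|I|$ terms of the sequence and index them by $I$. Write $V^i_j$ for the value $V_j$ of solution $i$. Choose the indexing so that $\prod_{i\in I}|V_i^i|$ is maximal.

In the complete directed graph on $I$, give the edge $i\to j$ the factor $|V_j^i|/|V_j^j|$. By maximality, the product of the factors along any simple cycle is at most $1$. So there is a largest product $\lambda_j$ along a path ending at $j$, counting the empty path as $1$. These numbers satisfy $\lambda_i|V^i_j|\le\lambda_j|V_j^j|$. Since the signs agree,
$$\lambda_iV_j^i\le\lambda_jV_j^j\qquad(i,j\in I).$$

From solution $i$, select a pair $(\xi_i,p_i)$ with $p_iL_i(\xi_i)=V_i^i$. Consider the family $(\xi_i,\lambda_ip_i)_{i\in I}$. For $j\in I$ we have
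$$\lambda_ip_iR_j(\xi_i)\le\lambda_iV_j^i\le\lambda_jV_j^j=\lambda_jp_jL_j(\xi_j).$$
For $j\notin I$, all $R_j(\xi_i)$ are $0$. Since $S\subseteq I$, the family is a solution.

Its pairs come from different terms of the sequence. So two of them can share a location only in $Y$, and there they have the same profile. Keeping one pair with the largest coefficient at each location gives a separated solution. ∎

### Proof of Theorem 3

*Upper bound.* We describe a witness that can be verified as in (F3). The normal form used for Theorem 2 can be exponentially long, so we guess just one of its cases.

Given $\phi$, guess a truth value for each occurrence of a subformula beginning with $K$ or $B$. For an occurrence $\psi$, define an objective formula $\psi^\circ$ as follows. Replace these modal subformulas by their guessed values, delete the operators $[o]$, and replace $[\theta]\psi'$ by $\theta^\circ\to\psi'^\circ$.

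Each occurrence has a context $(e,\gamma)$. The sample $e$ lists the operators $[o]$ in whose scope it lies. The formula $\gamma$ is the conjunction of the $\theta^\circ$ for the operators $[\theta]$ in whose scope it lies. The announced formula $\theta$ is not itself in the scope of $[\theta]$. To the occurrences $K\psi$, $B(\psi\,|\,\theta)$ and $B(\psi\,|\,o)$ assign, respectively, the tests
$$K(\gamma\to\psi^\circ),\qquad[e]B(\psi^\circ\,|\,\gamma\wedge\theta^\circ),\qquad[eo]B(\psi^\circ\,|\,\gamma).$$

A test depends only on the guesses inside its occurrence and inside the announcements governing it. By induction in this order, every model has exactly one guess that agrees with all its tests. For that guess, $\psi^\circ$ defines the truth set of $\psi$ in $(M\cap\gamma,pla_e)$ whenever $M\cap\gamma\neq\emptyset$. So $\phi$ holds iff, for some guess, $\phi^\circ$ holds and the tests have their guessed values.

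By (A4) and (A6), each belief test is a Boolean combination of two basic formulas. Guess their values too. We are left with a conjunction $\psi$, of polynomial size, of an objective formula $\alpha_0$, basic formulas and negated basic formulas.

Suppose $\psi$ holds at a world of some model. Partition $M_O$ into cells as in the proof of Theorem 2. Keep the following cells:

- the cell of that world;
- one inhabited cell witnessing each conjunct $\neg K\alpha$;
- for each inhabited side of each comparison, one inhabited cell within it of maximal height for the relevant sample.

Deleting the worlds in all other cells preserves $\psi$. So we may guess a set $\mathcal C$ of polynomially many cells, with a point in each to certify that it is nonempty.

We check that some cell lies in $\alpha_0$ and that the conjuncts decided by $\mathrm{Inh}_{\mathcal C}$ are true. We then compute the report $\Sigma$ of (3), in polynomial time. By Proposition 1, it remains to guess a separated solution. This needs at most $n$ germs with at most $n$ approaches each. Definitions 2 and 3 can be checked with polynomially many arithmetic operations and comparisons. Hence satisfiability is in $\exists\mathbb R$.

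*Lower bound.* Take a system as in (F3), in variables $x_1,\dots,x_m$. Let $O=\{o_0,\dots,o_m\}$ and read $x_j$ as $(2m+1)w(o_j)$. Let $P$ be the objective formula expressing the linear equations and the bounds $\frac12\le x_j\le2$. Let $\nu$ be the distribution with all $x_j=1$, and let $\zeta$ be the point mass at $o_0$. We use the same letters for the formulas defining these two points.

To each equation $x_jx_k=1$ associate the sample $f=o_jo_k$. The equation holds at $\mu$ iff $\mu(f)=\nu(f)$. Let $e$ be the concatenation of all these samples. Let $e+f$ and $e-f$ result from adding and removing one copy of $f$. Consider
$$\nu\wedge\hat K\zeta\wedge(\nu\succ_\varepsilon\zeta)\wedge(P\succeq_e\nu)\wedge\bigwedge_f\big((\nu\succeq_{e+f}P)\wedge(\nu\succeq_{e-f}P)\big).$$

If this formula holds, then $pla(\nu)>0$, and some $\mu\in M\cap P$ has $pla_e(\mu)\ge pla_e(\nu)>0$. The comparison at $e+f$ gives $\mu(f)\le\nu(f)$, and the one at $e-f$ gives $\mu(f)\ge\nu(f)$. So $\mu$ solves the system.

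Conversely, a solution of the system defines a distribution $\mu\in P$. The formula holds at $\nu$ in the model with $M=\{\mu,\nu,\zeta\}$, $pla(\mu)=pla(\nu)=1$ and $pla(\zeta)=\frac12$. With $pla$ the square of a polynomial, this model lies in all three classes.

*The variant.* Replace $[o]$ by $[w(o)>0][o]$. For belief conditional on a sample $f$, use the test $[ef]B(\psi^\circ\,|\,\gamma\wedge\bigwedge_{o\text{ in }f}w(o)>0)$. The problem then reduces as before to finding a model of $\chi_\Sigma$ with $pla>0$ on $M$.

Such a model exists iff there is a separated solution, of at most $n+|\mathcal C|$ pairs, with a member in every cell of $\mathcal C$. For one direction, add a world from each cell to the locations chosen in the proof of Proposition 1. For the other, the set $Y$ in that proof is empty, so $pla>0$ on $M$ for small $t_0$. This gives the upper bound.

The lower bound is unchanged. Its model has positive plausibilities, and its observations delete neither $\nu$ nor any world in $P$. ∎

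### Proof of Theorem 4

Let $O=\{a,b,c,d\}$, and put $\Box_o\phi:=K(w(o)=1\to\mathrm{Lim}\,\phi)$. Suppose the point mass at $o$ is a world, and that after any sample the truth of $\phi$ does not depend on the world of evaluation. Then $\Box_o\phi$ says that $[o^m]\phi$ holds for all large $m$.

Take a finite set of Wang tiles. A *label* is a tile together with one bit, which says whether it is *marked*. Number the labels $1,\dots,N$, and put
$$\lambda_t:=B\big(w(c)=t\cdot w(d)\,\big|\,\top\big).$$
Let $\mathit{Rule}$ be the Boolean combination of the formulas $\lambda_t$, $[a]\lambda_t$ and $[b]\lambda_t$ which says:

- exactly one label holds now, exactly one after $a$, and exactly one after $b$;
- the label after $a$ fits to the east of the current one and has the same mark;
- the label after $b$ fits to the north of the current one;
- if the current label is marked, its south edge is white.

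Let $\mathit{West}$ be the disjunction of the $\lambda_t$ with a white west edge, and $\mathit{Mark}$ the disjunction of the marked $\lambda_t$. Consider
$$\hat K(w(a)=1)\wedge\hat K(w(b)=1)\wedge\Box_a\Box_b\mathit{Rule}\wedge\neg\Box_a\neg\Box_b\mathit{West}\wedge\Box_a\neg\Box_b\neg\mathit{Mark}.\tag{5}$$

Suppose (5) holds. Regard the model updated by $a^ib^j$ as position $(i,j)$ of a grid; the order of the observations does not matter. We can choose large $i<i'$ such that, for all large $j$, $\mathit{Rule}$ holds in columns $i,\dots,i'$ and $\mathit{West}$ holds in columns $i$ and $i'$. Then choose large $j<j'$ that are marked in column $i$. The marks propagate along these two rows. The positions in $[i,i')\times[j,j')$ therefore form a tiled rectangle with white boundary.

Conversely, suppose such a rectangle exists. Cover $\mathbb N^2$ with copies of it and mark the bottom row of each copy. Let $t_{ij}$ be the resulting label at $(i,j)$. Define $\nu_{ij}$ by
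$$\nu_{ij}(a)=\frac{i}{i+j+1},\qquad\nu_{ij}(b)=\frac{j}{i+j+1},\qquad\nu_{ij}(c)=t_{ij}\,\nu_{ij}(d).$$
Let $M$ consist of these distributions and the point masses at $a$ and $b$. Put $pla(\mu)=\mu(c)+\mu(d)$, which is smooth.

After $a^ib^j$, the plausibility of $\mu$ is $(1-x-y)x^iy^j$, where $x=\mu(a)$ and $y=\mu(b)$. This function has its unique maximum at $(x,y)=(i,j)/(i+j+1)$, and different pairs $(i,j)$ give different maximizers. So $\nu_{ij}$ is the unique most plausible world, and $\lambda_t$ holds exactly for $t=t_{ij}$. Hence (5) holds.

Thus, in either class, the negation of (5) is valid iff no rectangle with white boundary can be tiled. By (F4), the tile sets with this property are not recursively enumerable. ∎
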